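# Hiding Quantum Correlations from Observers Stronger than Their Source in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational min-entropy measures how well a circuit of bounded size, acting on one side of a bipartite state, can recover a maximally entangled state. Yángüez, Avidan, Kochanowski and Hahn showed that it can be almost maximal for highly entangled, efficiently preparable states. Their states are chosen after the observer's gate budget. We ask how much can be hidden when the state is chosen first. Relative to a classical random oracle, we give one family of $n$-qubit states, prepared with a single query and $O(n)$ gates, whose conditional min-entropy across a balanced cut is $-n/2+o(n)$, while its computational min-entropy is negligibly close to the maximum $n/2$ for every polynomial budget. This holds per copy for polynomially many copies, even with oracle-dependent quantum advice. For these states we determine the computational min-entropy to within $O(\log n)$ per copy at all budgets up to $2^{n/2}$. The matching recovery circuit applies to every efficiently preparable state and shows that the separation is optimal, up to logarithmic terms, for polynomial budgets. Without an oracle, we show that the earlier mixed states lose about half of their gap or more to a larger polynomial observer. We also show that subexponential hardness of Learning With Errors cannot yield an extensive gap through a reduction that treats the observer as a black box.

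## I. Correlations hidden from stronger observers

A state that is easy to make can contain correlations that are hard to use. The source acts on both parts of the system, whereas the observer holds only one. This asymmetry is most significant when the observer is otherwise the stronger party, one who knows the preparation circuit and can afford to run it many times. Decoding the radiation of a black hole is a well-known example [4].

The computational min-entropy [1, 2] quantifies what such an observer achieves. It restricts the recovery task behind the conditional min-entropy [3] to circuits of bounded size. For a state with $n_A$ qubits on each side, both entropies lie between $-n_A$ and $n_A$, provided the budget allows a maximally mixed output. Under a Learning With Errors (LWE) assumption, Yángüez *et al.* [1] construct efficiently preparable mixed states for which the two entropies lie near opposite ends of this interval. Their bound for pure states covers about half of it.

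In these results the order of the choices matters. Theorems E.10 and E.12 of [1] first fix a polynomial budget. They then select a security parameter larger than the description of any circuit within that budget. The source is therefore stronger than the observer, and the theorems do not provide one family that withstands all polynomial budgets.

We determine how far the separations extend when the state is fixed first. Relative to a classical random oracle they extend in full, and the pure-state gap also becomes almost maximal. The example is a state with random signs in the *Bell basis*. A general recovery circuit shows that its entropy decreases with the budget at the slowest possible rate. We then identify two obstructions without an oracle. The mixed states of [1] yield to a larger polynomial observer, and a black-box reduction to subexponential LWE cannot repair this.

The hardness of one-sided recovery has been studied as radiation decoding and as the Uhlmann transformation problem [4–7]. Tight query bounds are known for unitary oracles [8–10]. They concern recovery with constant advantage or near-optimal fidelity, by algorithms chosen independently of the oracle. Here the circuit may depend on the whole oracle, and the fidelity on $k$ copies must be bounded by $(1+\mathsf{negl}(n))\,2^{-2kn_A}$. Exponentially small success probabilities with advice are known for function inversion [11, 12]. However, the corresponding states $\sum_x|x\rangle|\pi(x)\rangle$ can hide only half of the interval, because guessing $x$ coherently achieves fidelity $2^{-n_A}$. Public-key pseudoentanglement and efficient distillation [13–15] concern different tasks.

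Our construction borrows the binary phase states of [16, 17]. The analysis uses Zhandry's Fourier representation of a random oracle [18], and a related commutator estimate appears in [9]. We treat advice by high moments, in the spirit of [11, 12], and count circuits as in [1]. The new ingredients are the choice of basis and a many-copy estimate whose leading constant is exactly one.

### A. Sources and Observers

Throughout, $A$ and $B$ have $n_A=n/2$ qubits each, $d=2^{n_A}$, and $|\Omega\rangle=d^{-1/2}\sum_a|a\rangle|a\rangle$. Circuits consist of Hadamard gates, CNOT gates, $\pi/8$ gates and their inverses. Fresh ancillas and discarding are free. A *random oracle* is a uniformly random function $f:\{0,1\}^*\to\{0,1\}$. When it is present, circuits may also use the gates $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$, each counted as many times as it has wires.

We use the operational form of the entropy [1, Theorem II.2].

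**Definition I.1.** For a gate budget $G$,

$$\hat H^{G}_{\min}(A^k|B^k)_{\rho^{\otimes k}}=-\log\Big(d^k\max_T F_T\Big),\qquad F_T=\langle\Omega|^{\otimes k}(\mathrm{Id}\otimes T)(\rho^{\otimes k})|\Omega\rangle^{\otimes k},$$

where $T:B^k\to A'^k$ ranges over channels with circuits of size at most $G$. Allowing all channels gives $H_{\min}(A^k|B^k)$.

The maximum is taken after $\rho$ and $f$ are fixed, so the circuit may depend on both in any way. An observer *with advice* may also start its ancillas in an arbitrary state, which may depend on $f$ but is uncorrelated with the $k$ copies. Our lower bounds on $\hat H^G_{\min}$ allow advice. Our recovery circuits use none.

## II. An optimal separation

### A. Phase States in the Bell Basis

For $u\in\{0,1\}^n$, let $P_u=\bigotimes_{i=1}^{n_A}X^{u_{2i-1}}Z^{u_{2i}}$ act on $A$. The vectors $P_u|\Omega\rangle$ form the Bell basis of $AB$.

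**Definition II.1.** For an integer $0\le m\le n_A$, let

$$|\psi_f\rangle_{ABE}=2^{-(n+m)/2}\sum_{u\in\{0,1\}^n}\ \sum_{z\in\{0,1\}^m}(-1)^{f(u,z)}\,P_u|\Omega\rangle_{AB}\,|z\rangle_E,$$

and let $\rho_f$ be its marginal on $AB$.

The state $\rho_f$ has rank at most $2^m$. To prepare it, apply one phase query to the uniform superposition on $n+m$ qubits. Then apply a Hadamard gate and a CNOT gate to each of the $n_A$ pairs. This circuit has size $O(n)$ and does not depend on the observer's budget.

**Theorem II.2.** *There is an absolute constant $C$ with the following property. For all large even $n$ and each $0\le m\le n_A$, with probability at least $1-2^{2-n}$ over the random oracle, the bounds*

$$H_{\min}(A^k|B^k)_{\rho_f^{\otimes k}}\le-k(n_A-m)+9k\,2^{-m},$$

$$\hat H^G_{\min}(A^k|B^k)_{\rho_f^{\otimes k}}\ge kn_A-3k\log\left[1+C\left(\frac{k^2G^2\log G}{2^m}\right)^{1/3}\right]$$

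*hold simultaneously for all $k\ge1$ and $G\ge kn$, including for observers with advice.*

The proof is in Sections B and C. Its idea is that the oracle, in the Fourier representation, keeps a record of queried labels, and the source adds $(u,z)$ to this record. If the entry stays, it dephases $AB$ in the Bell basis and leaves a maximally mixed state. To erase it, the observer must find the label. Bell states differ by unitaries on $A$, so $B$ offers no help, and the search ranges over all $2^{n+m}$ labels.

### B. Pure and Mixed States

The failure probabilities in Theorem II.2 are summable. The Borel–Cantelli lemma and monotonicity in $G$ give the following statement, in which the states precede the polynomials.

**Corollary II.3.** *Fix $m=m(n)\le n_A$. For almost every oracle $f$, the following holds for all polynomials $k(n)$ and $G(n)$ and all large even $n$.*

*(i) If $m=0$, then $\rho_f$ is pure and*

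$$H_{\min}(A^k|B^k)\le-k(n_A-9),\qquad \hat H^G_{\min}(A^k|B^k)\ge k\big(n_A-O(\log n)\big).$$

*(ii) If $m=\omega(\log n)$, then*

$$H_{\min}(A^k|B^k)\le-k(n_A-m)+\mathsf{negl}(n),\qquad \hat H^G_{\min}(A^k|B^k)\ge kn_A-\mathsf{negl}(n).$$

*The implied constant and the negligible functions may depend on $k$ and $G$.*

For comparison, the bounds of [1] for efficiently preparable states, at a budget fixed in advance, are $-k\,\omega(\log n)$ for pure states and $kn_A-O(n^{-c})$ for mixed states.

The underlying result, Theorem C.2, charges only for queries and advice. For $m=0$ and $k=1$, it shows that constant fidelity requires $\Omega(d)$ queries to the classical oracle, even with $d$ qubits of advice. This matches the $O(d)$ query algorithm for the Uhlmann transformation [8]. States built from a one-way permutation can be decoded with $O(\sqrt d)$ queries.

### C. The Limit for Efficiently Preparable States

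An observer who can run the source always gains something. The next bound follows from the decoder of Yoshida and Kitaev [19] (see also [20]), stopped early. We write $H_2(AB)=-\log\operatorname{Tr}\rho_{AB}^2$.

**Theorem II.4.** *Let $\rho_{AB}$ have a preparation circuit of size $s$, with or without an oracle. For every odd $r\le(d/\|\rho_B\|_\infty)^{1/2}$ and every $k$, there is a budget $G=O(kr(s+n))$ such that*

$$\hat H^G_{\min}(A^k|B^k)_{\rho^{\otimes k}}\le k\big(n_A+H_2(AB)_\rho-2\log r+2\big).$$

The proof is in Section D.1. Every odd $r\le\sqrt d$ is admissible, so for polynomial budgets there is no condition on $\rho_B$.

Both parts of Corollary II.3 are therefore optimal. For any efficiently preparable pure family and any constant $c$, some polynomial budget achieves $k(n_A-c\log n)$. Hence the logarithmic loss in (i) is necessary, and its constant must grow with the budget.

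For (ii), note that $2^{-H_{\min}(A|B)}\le d\|\rho\|_\infty\le d\,2^{-H_2(AB)/2}$. A bound $H_{\min}(A|B)\le-n_A+O(\log n)$ thus forces $H_2(AB)=O(\log n)$. Some polynomial budget then achieves $k(n_A-1)$. So no efficiently preparable family satisfies (ii) unless $m=\omega(\log n)$.

For our states, the two theorems also agree at exponential budgets.

**Corollary II.5.** *There is an absolute constant $C_0$ such that the following holds for each $m(n)\le n_A$ and almost every oracle. For every polynomial $k$, uniformly over $C_0kn\le G\le2^{n_A}$,*

$$\frac1k\hat H^G_{\min}(A^k|B^k)_{\rho_f^{\otimes k}}=\min\{n_A,\ n_A+m-2\log G\}\pm O(\log n).$$

The entropy stays near its maximum until $G\approx2^{m/2}$. It then falls by two bits per copy for each doubling of the budget, up to the logarithmic error.

## III. Obstructions without an oracle

### A. States with Computable Phases

If the random phases are placed in the computational basis, then $B$ reveals half of the label. This gives a simple attack.

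**Proposition III.1.** *Let $\rho_{AB}$ have the purification $\sum_y\alpha_ye^{i\varphi_y}|y\rangle_{ABE}$, where $\alpha_y\ge0$ and $E$ has $m$ qubits. Suppose that a Boolean circuit of size $s$ maps $y$ to the multiple of $\pi/2$ nearest to $\varphi_y$, modulo $2\pi$. Put $\kappa=2^{n+m}\sum_y\alpha_y^4$. Then, for a budget $G=O(k(s+n+m))$,*

$$\hat H^G_{\min}(A^k|B^k)_{\rho^{\otimes k}}\le k(m+1+\log\kappa).$$

The mixed states of [1, Theorem E.12] come from the generator of [21], whose phases can be computed from the key. Section D.2 proves the proposition and checks that $\kappa\le2^m$ except with negligible probability over the key. At a larger polynomial budget, their computational min-entropy therefore drops from almost $kn_A$ to at most $k(2m+1)$. For the parameters of [1, Theorem III.3], this is $O(k\log^2n)$. The theorem proved in [1] is unaffected, but its quantifiers cannot be exchanged for those states.

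### B. Black-Box Reductions

One could look for different states based on the same kind of assumption. Call a pair of states or distributions *$\lambda$-hard* if no circuit of size at most $2^\lambda$ distinguishes them with advantage above $2^{-\lambda}$.

**Proposition III.2.** *Let $\{\rho_n\}$ be any family of $n$-qubit bipartite states, and let $0<\varepsilon<1$. There are unitaries $U_n$ such that the following holds when they are added to the gate set at unit cost, together with their inverses, conjugates, transposes and controlled versions.*

*(i) A budget $G=k$ gives $\hat H^G_{\min}(A^k|B^k)\le H_{\min}(A^k|B^k)+\varepsilon kn$ for $\rho_n^{\otimes k}$.*

*(ii) For all $\lambda\ge\lambda_0(\varepsilon)$, every pair that was $\lambda$-hard remains $(\varepsilon\lambda/100)$-hard.*

The proof is in Section E. Suppose that LWE in dimension $\ell$ is $\Omega(\ell^\alpha)$-hard, a stronger form of the assumption in [1]. Then it remains $\Omega(\ell^\alpha)$-hard in the presence of an observer that reduces the gap to $\varepsilon n$ per copy. A reduction that only calls the observer therefore cannot derive an extensive gap from this assumption. The proof in [1] is not of this kind, since it counts the observer's circuits before choosing the security parameter.

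## IV. Discussion and open problems

Relative to a random oracle, an almost maximal separation does not require a source that is stronger than the observer. A linear-size source hides its correlations from all polynomial observers, and amplitude amplification is essentially the best response.

We have not constructed such a family without an oracle. Replacing $f$ by a fixed hash function gives a concrete candidate, but this step is heuristic. Proposition III.2 suggests that a proof would have to use either the observer's code or an assumption that specifies the constant in the hardness exponent.

A second question concerns advice. For one copy of the pure state, Theorem C.2 bounds the fidelity after $q\ge1$ queries and $S$ advice qubits by $O((q^2+qS)/2^n)$. We do not know whether the term $qS$ is needed.

---

# Supplemental Material

## A. Preliminaries

### A.1 Notation

Logarithms are to base two, except for $\ln$. We write $\|\cdot\|$ for the vector norm and the operator norm. Set $N=d^2=2^n$ and $M=2^m$. Labels are pairs $x=(u,z)\in\mathcal X=\{0,1\}^n\times\{0,1\}^m$, and $\chi_x=(-1)^{f(x)}$ are independent uniform signs. We condition on the values of $f$ at all other input lengths, so queries of those lengths are fixed unitaries.

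The matrices $P_u$ are real and orthogonal, and

$$P_uP_{u'}=\pm P_{u\oplus u'},\qquad \operatorname{Tr}[P_u^{\mathsf T}P_{u'}]=d\,\delta_{uu'}.\tag{A.1}$$

### A.2 Standard Results

**Entropies** [22]. The conditional min-entropy is additive on tensor products and is at most the von Neumann conditional entropy $H(A|B)$. Also $H(B)\ge-\log\operatorname{Tr}\rho_B^2$.

**Convex concentration** [23, Theorem 6.10]. If $h$ is convex and $\ell$-Lipschitz on $[-1,1]^{\mathcal X}$ in the Euclidean norm, then

$$\Pr[h(\chi)>\mathbb Eh(\chi)+\tau]\le e^{-\tau^2/(8\ell^2)}.\tag{A.2}$$

**Matrix series** [24, Theorem 1.5]. For $N$ fixed $d\times d$ unitaries $U_j$ and independent uniform signs $\xi_j$,

$$\Pr\Big[\Big\|\sum_j\xi_jU_j\Big\|\ge\tau\Big]\le2d\,e^{-\tau^2/(2N)}.\tag{A.3}$$

**Synthesis** [25, Section 4.5]. Every unitary on $w$ qubits can be approximated to error $\delta$, up to a global phase, with $4^w\,\mathsf{poly}(w,\log(1/\delta))$ gates.

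## B. The Information-Theoretic Entropy

**Lemma B.1.** *For large $n$, with probability at least $1-2^{1-n}$,*

$$H(A|B)_{\rho_f}\le-(n_A-m)+9/M\qquad\text{and}\qquad\|(\rho_f)_B\|\le4n/d.$$

*Proof.* Put $\Phi_z=\sum_u\chi_{u,z}P_u$. The marginal on $B$ is

$$\rho_B=\frac1{dNM}\sum_z\Phi_z^{\mathsf T}\Phi_z.$$

Expand $\operatorname{Tr}\rho_B^2$ in the monomials $\chi_{u_1,z}\chi_{u_2,z}\chi_{u_3,z'}\chi_{u_4,z'}$. Each coefficient has modulus at most $d/(dNM)^2$, and the expectation vanishes unless the four labels are equal in pairs. There are $(NM)^2$ terms with $u_1=u_2$ and $u_3=u_4$. The other two pairings require $z=z'$ and give at most $2N^2M$ terms. Hence $\mathbb E\operatorname{Tr}\rho_B^2\le(1+2/M)/d$.

The function $h(\chi)=(\operatorname{Tr}\rho_B^2)^{1/4}$ is the Schatten 4-norm of the coefficient matrix of $|\psi_f\rangle$ across $AE|B$. This matrix is linear in $\chi$ and has Frobenius norm $\|\chi\|/\sqrt{NM}$. So $h$ is convex and $(NM)^{-1/2}$-Lipschitz. Jensen's inequality gives $\mathbb Eh\le d^{-1/4}(1+1/(2M))$.

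Apply (A.2) with $\tau=d^{-1/4}/M$, and recall that $M\le d$. Except with probability $e^{-\sqrt d/8}\le2^{-n}$,

$$d\operatorname{Tr}\rho_B^2\le\Big(1+\frac3{2M}\Big)^4\le2^{9/M}.$$

Since $H(AB)\le m$, the first claim follows.

For the second, apply (A.3) with $\tau^2=4nN$ to each $\Phi_z$. Except with probability $2dMe^{-2n}\le2^{-n}$, all of them satisfy $\|\Phi_z\|^2\le4nN$. Then $\|\rho_B\|\le4n/d$. ∎

## C. The Computational Entropy

We first bound an observer that is limited only in queries and advice. Gate budgets enter at the end, through a count of circuits.

**Definition C.1.** A *$(q,S)$-observer* for $k$ copies applies a unitary

$$W_f=V_qO_fV_{q-1}\cdots V_1O_fV_0,\qquad O_f=\Pi_\perp+\sum_{x\in\mathcal X}\chi_x\Pi_x,$$

to $B^k$ and a workspace $L$. The $V_j$ are arbitrary unitaries, and $\Pi_\perp,\Pi_x$ are mutually orthogonal projectors that sum to the identity. None of these depends on $\chi$. The workspace consists of $S$ advice qubits and any number of qubits in $|0\rangle$. At the end, $B^k$ is read as the output $A'^k$.

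An oracle gate has this form, with $\Pi_x=|x\rangle\langle x|\otimes|-\rangle\langle-|$.

**Theorem C.2.** *Fix a $(q,S)$-observer for $k\ge1$ copies, with $S\ge1$, and put*

$$\theta=\frac{k^2(q+k)(q+S)}M.$$

*With probability at least $1-2^{-S}$ over $f$, its fidelity on $\rho_f^{\otimes k}$ satisfies*

$$F\le N^{-k}\big(1+170\,\theta^{1/3}\big)^{3k}$$

*for every state of the advice qubits.*

### C.1 The Oracle as an Operator

Let $\mathcal F$ be the space of functions of $\chi$, with inner product $\langle g,h\rangle=\mathbb E[\bar gh]$. The monomials $\prod_{x\in Y}\chi_x$, for $Y\subseteq\mathcal X$, form an orthonormal basis. The *degree* of such a monomial is $|Y|$. We use the same word for vector-valued functions.

Let $c_x$ delete $\chi_x$ from a monomial that contains it, and send all other monomials to zero. Then $c_x^2=0$, $\|c_x\|=1$, and operators with different labels commute. Multiplication by $\chi_x$ equals $c_x+c_x^\dagger$. If $w$ has degree at most $D$, then

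$$\sum_x\|c_xw\|^2\le D\|w\|^2.\tag{C.1}$$

For a nonempty set $I\subseteq[k]$ of copies, put $|\Omega_I\rangle=\bigotimes_{i\in I}|\Omega\rangle_{A_iB_i}$. For $x=(u,z)$, define the isometry

$$R_x^I=P_u^{\otimes I}\otimes|z\rangle^{\otimes I}:\ A_I\to A_IE_I.$$

By (A.1), the vectors $R_x^I|\Omega_I\rangle$ are orthonormal as $x$ varies. Define $K_f:L\to E^kL$ by

$$K_f=\langle\Omega_{[k]}|\ \prod_{i=1}^k\Big(\sum_x\chi_xR_x^{\{i\}}\Big)\,W_f\ |\Omega_{[k]}\rangle.$$

If the workspace starts in $|\alpha\rangle$, the fidelity is

$$F=(NM)^{-k}\|K_f|\alpha\rangle\|^2.\tag{C.2}$$

We write $O$, $W$ and $K$ for the operators that act as $O_f$, $W_f$ and $K_f$ pointwise on vector-valued functions of $\chi$. The first two are unitary, and $W$ raises the degree by at most $q$.

The aim is to bound $K$ on vectors of degree at most $D$. Put

$$\mu=\sqrt{M+D+q+k},\qquad\nu=2q+\sqrt{D+q+k},\qquad\Lambda=\sqrt M+34k\nu.$$

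### C.2 Ordered Products

For signs $\xi\in\{\pm1\}^{\mathcal X}$, define

$$a_I^0=\sum_xR_x^I,\qquad a_I^+=\sum_x\xi_xR_x^I\,c_x^\dagger,\qquad a_I^-=\sum_x\xi_xR_x^I\,c_x.$$

**Lemma C.3.** *Split the blocks of a partition of $[k]$ into three classes $\mathcal P_0,\mathcal P_+,\mathcal P_-$, where the blocks in $\mathcal P_0$ have even size. Give each block its own arbitrary signs $\xi$. If $v\in L\otimes\mathcal F$ has degree at most $D$, then*

$$\Big\|\langle\Omega_{[k]}|\prod_{I\in\mathcal P_0}a_I^0\prod_{I\in\mathcal P_+}a_I^+\prod_{I\in\mathcal P_-}a_I^-\ W\,|\Omega_{[k]}\rangle v\Big\|\le M^{|\mathcal P_0|/2}\mu^{|\mathcal P_+|}\nu^{|\mathcal P_-|}\|v\|.$$

*Proof.* We treat the three classes in turn.

*Blocks in $\mathcal P_0$.* For even $|I|$, the signs in (A.1) cancel, so $u\mapsto P_u^{\otimes I}$ is a unitary representation of $\mathbb F_2^n$. Its average $Q_I$ is an orthogonal projector, and $\langle\Omega_I|Q_I|\Omega_I\rangle=1/N$. We have

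$$a_I^0=(\sqrt NQ_I)^2\otimes\sum_z|z\rangle^{\otimes I}.$$

No other factor acts on $A_I$, so one copy of $\sqrt NQ_I$ can be moved to each end. This replaces $|\Omega_I\rangle$ at both ends by the unit vector $\sqrt NQ_I|\Omega_I\rangle$. The remaining vector on $E_I$ contributes a factor $\sqrt M$.

*Blocks in $\mathcal P_-$.* For an operator $Y$ that does not act on $A_I$, put

$$\delta_I(Y)=a_I^-Y-Ya_I^-=\sum_x\xi_xR_x^I\otimes[c_x,Y].$$

The operators $a_I^-$ of different blocks commute. Therefore

$$\Big(\prod_{I\in\mathcal P_-}a_I^-\Big)W=\sum_{\mathcal J\subseteq\mathcal P_-}\Big(\prod_{I\in\mathcal J}\delta_I\Big)(W)\prod_{I\in\mathcal P_-\setminus\mathcal J}a_I^-.\tag{C.3}$$

The factors on the far right act directly on the input. For $w$ of degree at most $D$ on the registers outside $A_IB_I$, orthonormality and (C.1) give

$$\big\|a_I^-\,|\Omega_I\rangle w\big\|^2=\sum_x\|c_xw\|^2\le D\|w\|^2.$$

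Such a factor does not raise the degree and leaves the other blocks untouched. Each therefore costs at most $\sqrt D$.

Each $\delta_I$ obeys the product rule and vanishes on the $V_j$. So $(\prod_{I\in\mathcal J}\delta_I)(W)$ is a sum of $q^{|\mathcal J|}$ terms, one for each assignment of the blocks in $\mathcal J$ to queries. A query that receives the blocks $I_1,\dots,I_j$, with $j\ge1$, is replaced by

$$\sum_x\pm\,\Pi_x\otimes R_x^{I_1\cup\dots\cup I_j}\otimes[c_x,[c_x,\dots[c_x,\chi_x]\dots]].$$

The $\Pi_x$ are mutually orthogonal, the $R_x$ are isometries, and the $j$-fold commutator has norm at most $2^j$. This operator thus has norm at most $2^j$. It follows that $\|(\prod_{I\in\mathcal J}\delta_I)(W)\|\le(2q)^{|\mathcal J|}$.

Summing over $\mathcal J$, we find that (C.3) maps the input to a vector of norm at most

$$(2q+\sqrt D)^{|\mathcal P_-|}\|v\|\le\nu^{|\mathcal P_-|}\|v\|.$$

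Its degree is at most $D+q$.

*Blocks in $\mathcal P_+$.* Move each $\langle\Omega_I|$ next to its $a_I^+$, and apply these pairs one at a time. Each acts on a vector $w$ of degree at most $D'=D+q+k$. Put $w_u=\langle\Omega_I|P_u^{\otimes I}w$. By (A.1) and Bessel's inequality, $\sum_u\|w_u\|^2\le\|w\|^2$. Different values of $z$ are orthogonal on $E_I$, so

$$\begin{aligned}
\|\langle\Omega_I|a_I^+w\|^2&=\sum_z\Big\|\sum_u\xi_{u,z}\,c_{u,z}^\dagger w_u\Big\|^2\\
&\le M\sum_u\|w_u\|^2+\sum_z\sum_{u\ne u'}\big|\langle c_{u',z}w_u,\,c_{u,z}w_{u'}\rangle\big|\\
&\le M\sum_u\|w_u\|^2+\sum_u\sum_x\|c_xw_u\|^2\\
&\le(M+D')\|w\|^2.
\end{aligned}$$

The second line uses commutation for different labels. The third uses $2|\langle a,b\rangle|\le\|a\|^2+\|b\|^2$, and the last uses (C.1). Each of these blocks therefore costs at most $\mu$.

The remaining projections are onto unit vectors and do not increase the norm. ∎

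### C.3 Reduction to Ordered Products

Different copies can carry the same label, and then their operators need not commute. Such coincidences are rare, but their probability can be much larger than the fidelity we want to bound. We account for them exactly.

**Lemma C.4.** *If $v\in L\otimes\mathcal F$ has degree at most $D$, then $\|Kv\|\le\Lambda^k\|v\|$.*

*Proof.* Introduce commuting variables $\zeta_x,\bar\zeta_x$ whose squares are zero. For a polynomial $p$ in these variables, define $\mathcal N(p)$ by writing all $\bar\zeta$ to the left in each monomial and substituting $\bar\zeta_x\to c_x^\dagger$ and $\zeta_x\to c_x$. This is well defined because the $c_x$ commute and square to zero, as do the $c_x^\dagger$. Put

$$h_x(y)=\ln\cosh y+(\bar\zeta_x+\zeta_x)\tanh y-\bar\zeta_x\zeta_x\tanh^2y.$$

In the expansion of $e^{h_x(y)}$ the terms in $\bar\zeta_x\zeta_x$ cancel, which leaves

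$$e^{h_x(y)}=\cosh y+(\bar\zeta_x+\zeta_x)\sinh y.$$

Thus $\mathcal N(e^{h_x(y)})=e^{y\chi_x}$. Operators with different labels commute, so

$$\exp\Big(\sum_xy_x\chi_x\Big)=\mathcal N\Big(\exp\sum_xh_x(y_x)\Big).$$

Differentiate at $y=0$ with respect to $y_{x_1},\dots,y_{x_k}$, multiply by $\prod_iR_{x_i}^{\{i\}}$, and sum over the labels. The chain rule gives a sum over the set partitions $\mathcal P$ of $[k]$:

$$\prod_{i=1}^k\Big(\sum_x\chi_xR_x^{\{i\}}\Big)=\sum_{\mathcal P}\mathcal N\Big(\prod_{I\in\mathcal P}\sum_xR_x^I\,h_x^{(|I|)}(0)\Big).\tag{C.4}$$

Expand each $h_x^{(|I|)}(0)$ into its multiples of $1$, $\bar\zeta_x$, $\zeta_x$ and $\bar\zeta_x\zeta_x$. The first three produce $a_I^0$, $a_I^+$ and $a_I^-$. The first occurs only for even $|I|$, because $\ln\cosh$ is even.

The fourth occurs only for $|I|\ge2$. Split such a block into two nonempty parts $I'$ and $I''$. With fresh uniform signs $\xi$,

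$$\sum_xR_x^I\bar\zeta_x\zeta_x=\mathbb E_\xi\Big[\Big(\sum_x\xi_xR_x^{I'}\bar\zeta_x\Big)\Big(\sum_{x'}\xi_{x'}R_{x'}^{I''}\zeta_{x'}\Big)\Big].$$

Every term is now an average of ordered products covered by Lemma C.3. Hence $\|Kv\|\le Z_k\|v\|$, where $Z_j$ is the sum of $\prod_{I\in\mathcal P}b_{|I|}$ over the partitions $\mathcal P$ of $[j]$, and

$$b_r=|(\ln\cosh)^{(r)}(0)|\,\sqrt M+|\tanh^{(r)}(0)|\,(\mu+\nu)+|(\tanh^2)^{(r)}(0)|\,\mu\nu.$$

We have $b_1=\mu+\nu$. The absolute Taylor coefficients of the three functions are the Taylor coefficients of $\ln\sec$, $\tan$ and $\tan^2$. These series converge at $1$, to values below $1$, $2$ and $3$. Since $\mu\ge\sqrt M\ge1$ and $\nu\ge1$, we get $b_r\le8\,r!\,\mu\nu$.

We show $Z_j\le\Lambda^j$ for $j\le k$ by induction, starting from $Z_0=1$. Separating the block that contains $j$ gives

$$Z_j=\sum_{r=1}^j\binom{j-1}{r-1}b_rZ_{j-r}.$$

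Now $\binom{j-1}{r-1}r!\le rk^{r-1}\le(2k)^{r-1}$. Also $2k/\Lambda\le1/2$ and $\mu\le\sqrt M+\nu\le\Lambda$. Therefore

$$\frac{Z_j}{\Lambda^j}\le\frac{\mu+\nu}\Lambda+\frac{8\mu\nu}\Lambda\sum_{r\ge2}\Big(\frac{2k}\Lambda\Big)^{r-1}\le\frac{\mu+\nu+32k\nu}\Lambda\le1.\qquad∎$$

### C.4 Advice and Gate Budgets

*Proof of Theorem C.2.* Let $Y_f\ge0$ be the compression of $K_f^\dagger K_f$ to the $2^S$-dimensional space of allowed initial workspace states. By (C.2), every advice state, pure or mixed, gives $F\le(NM)^{-k}\|Y_f\|$. The entries of $Y_f$ have degree at most $2(q+k)$ in $\chi$.

Fix an integer $t\ge1$ and take $D=2t(q+k)$. Let $Y$ act pointwise as $Y_f$, and let $\tilde Y$ be its compression to degree at most $D$. Lemma C.4 gives $\|\tilde Y\|\le\Lambda^{2k}$. If $e$ is a constant function, then $Y^je$ has degree at most $D$ for all $j\le t$, and so $Y^te=\tilde Y^te$. Summing over an orthonormal basis of constant functions,

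$$\mathbb E\|Y_f\|^t\le\mathbb E\operatorname{Tr}Y_f^t=\sum_e\langle e,\tilde Y^te\rangle\le2^S\Lambda^{2kt}.$$

By Markov's inequality, $\|Y_f\|\le4^{S/t}\Lambda^{2k}$ except with probability $2^{-S}$.

Choose $\eta=\min\{1,\theta^{1/3}\}$ and $t=\lceil S/\eta\rceil\le2S/\eta$. Then $\nu\le2q+\sqrt{6S(q+k)/\eta}$, so $k\nu/\sqrt M\le5\sqrt{\theta/\eta}$. This gives

$$N^kF\le4^\eta\big(1+170\sqrt{\theta/\eta}\big)^{2k}.$$

If $\theta\le1$, the theorem follows from $\sqrt{\theta/\eta}=\theta^{1/3}$ and $4^\eta\le1+3\theta^{1/3}$. If $\theta>1$, it follows from $4(1+170\sqrt\theta)^2\le170^3\theta$. ∎

*Proof of Theorem II.2.* The first bound follows from Lemma B.1 and additivity.

For the second, fix $k$ and $G\ge kn$. A circuit of size $G$ touches at most $2G$ ancillas and has at most $G$ output wires. All other ancillas can be discarded at the start. The circuit and its ordered list of outputs are then described by $O(G\log G)$ bits.

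Choose $S=O(G\log G)$ so that $S\ge3G$ and the number of descriptions is at most $2^{S-3G}$. Treating all ancillas as advice, each description defines a $(q,S)$-observer with $q\le G$. Its parameter is $\theta=O(k^2G^2\log G/M)$.

By a union bound, Theorem C.2 holds for all these circuits except with probability $2^{-3G}$. Summing over $k\le G$ and $G\ge n$ gives a total failure probability of at most $\sum_{G\ge n}G\,2^{-3G}\le2^{-n}$. The claim follows from $-\log(d^kF)=kn_A-\log(N^kF)$. ∎

## D. Recovery Circuits

Fidelities multiply when a channel is applied to each copy separately. It therefore suffices to construct each recovery circuit for $k=1$.

### D.1 Running the Source

*Proof of Theorem II.4.* Let the source prepare $|\psi\rangle=\sum_e|\psi_e\rangle_{AB}|e\rangle_E$, where $E$ contains the $O(s)$ discarded qubits. Exchanging each $\pi/8$ gate with its inverse conjugates the circuit, since all other gates are real. The observer uses this circuit to prepare $|\bar\psi\rangle_{A'B'E'}$.

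Put $\Pi_0=|\bar\psi\rangle\langle\bar\psi|_{A'B'E'}$ and $\Pi_1=|\Omega\rangle\langle\Omega|_{BB'}$. The reflections about both projectors have exact circuits of size $O(s+n)$. The observer applies $(2\Pi_0-1)(1-2\Pi_1)$ a total of $(r-1)/2$ times and outputs $A'$.

A direct calculation gives $\langle\bar\psi|\Pi_1|\bar\psi\rangle=\rho_B/d$. Let $|b\rangle$ be an eigenvector of this operator with eigenvalue $\sin^2\vartheta$, where $0\le\vartheta\le\pi/2$, and put $\phi=|b\rangle|\bar\psi\rangle$. Then $\Pi_0\Pi_1\phi=\sin^2\vartheta\,\phi$. The span of $\Pi_1\phi$ and $(1-\Pi_1)\phi$ is thus invariant, and each iteration rotates it by $2\vartheta$.

The final component in the range of $\Pi_1$ is therefore $(\sin r\vartheta/\sin\vartheta)\,\Pi_1\phi$. Let $g$ be the operator on $B$ with these factors as eigenvalues, taking the value $r$ when $\vartheta=0$. The hypothesis gives $r\sin\vartheta\le1$, so $r\vartheta\le\pi/2$ and $g\ge2r/\pi$.

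For any vector $|\gamma\rangle_{AB}$,

$$\langle\Omega|_{AA'}\langle\Omega|_{BB'}\,|\gamma\rangle|\bar\psi\rangle=\frac1d\sum_{e'}\langle\psi_{e'}|\gamma\rangle\,|e'\rangle_{E'}.$$

Keeping only the contribution of $\Pi_1$ to the fidelity gives

$$F\ge\frac1{d^2}\sum_{e,e'}|\langle\psi_{e'}|g|\psi_e\rangle|^2=\frac{\operatorname{Tr}[\rho g\rho g]}{d^2}\ge\Big(\frac{2r}\pi\Big)^2\frac{\operatorname{Tr}\rho^2}{d^2}.$$

The theorem follows because $2\log(\pi/2)<2$. ∎

*Proof of Corollary II.5.* Almost surely, Theorem II.2 and Lemma B.1 hold for all large $n$. The lower bound follows from Theorem II.2 and the inequality $3\log(1+Cy^{1/3})\le\max\{0,\log y\}+O(1)$.

Producing a maximally mixed output gives the upper bound $n_A$. For the other upper bound, let $r$ be the largest odd integer not exceeding $\min\{G/(C_0kn),\,d/(2\sqrt n)\}$. Lemma B.1 makes $r$ admissible in Theorem II.4. The circuit fits within the budget if $C_0$ is large enough. Finally, $H_2(AB)\le m$ and $\log r=\log G-O(\log n)$. ∎

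### D.2 Using Computable Phases

*Proof of Proposition III.1.* Write $y=(a,b,e)$. Hölder's inequality gives

$$1=\sum_y\alpha_y^2\le\Big(\sum_y\alpha_y\Big)^{2/3}\Big(\sum_y\alpha_y^4\Big)^{1/3},$$

so $(\sum_y\alpha_y)^2\ge NM/\kappa$. Some value of $e$ therefore satisfies $(\sum_{a,b}\alpha_{abe})^2\ge N/(M\kappa)$. Fix this value.

Let $\tilde\varphi_y$ be the rounded phase. The observer measures $B$, obtains $b$, and outputs $d^{-1/2}\sum_ae^{-i\tilde\varphi_{abe}}|a\rangle$. Computing and uncomputing the phase takes $O(s+n+m)$ gates. Since $\cos(\varphi_y-\tilde\varphi_y)\ge1/\sqrt2$,

$$dF\ge\frac1d\sum_b\Big|\sum_a\alpha_{abe}e^{i(\varphi_{abe}-\tilde\varphi_{abe})}\Big|^2\ge\frac1{2d^2}\Big(\sum_{a,b}\alpha_{abe}\Big)^2\ge\frac1{2M\kappa}.\qquad∎$$

We now apply this to [1, Theorem E.12]. The generator of [21, Section 2.2] prepares nonnegative amplitudes and then applies phases given by a pseudorandom function. For a fixed key, these phases have a polynomial-size circuit.

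The sum $\sum_y\alpha_y^4$ is the probability that two copies give the same computational-basis outcome. Its Haar average is $2/(NM+1)$. The proof of [1, Theorem E.12] chooses the two-copy distinguishing advantage to be at most $(NM)^{-2}$. Hence $\mathbb E\kappa\le3$ over the key. By Markov's inequality, $\kappa\le2^m$ except with probability $3\cdot2^{-m}$, which is negligible for $m=\omega(\log n)$.

## E. Black-Box Reductions

*Proof of Proposition III.2.* An optimal recovery channel for $\rho_n$ has Kraus rank at most $2^n$. It therefore has a unitary dilation $V_n$ on at most $2n$ qubits. Add a flag qubit, put $\gamma_n=2^{-\varepsilon n/2}$, and define

$$U_n=\sqrt{1-\gamma_n^2}\;1+\gamma_n\big(|1\rangle\langle0|\otimes V_n-|0\rangle\langle1|\otimes V_n^\dagger\big).$$

The operator in parentheses is anti-Hermitian and squares to $-1$. So $U_n$ is unitary, and $\|U_n-1\|\le2\gamma_n$. With the flag initialized to $|0\rangle$ and then discarded, $U_n$ applies the optimal channel with probability $2^{-\varepsilon n}$. Applying it to each copy proves (i), by additivity of $H_{\min}$.

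For (ii), put $\lambda'=\varepsilon\lambda/100$ and take a distinguisher with at most $2^{\lambda'}$ gates from the enlarged set. Delete every added gate with $n>\lambda/10$. Each deletion causes an error of at most $2^{1-5\lambda'}$ in operator norm.

The other added gates act on at most $\lambda/5+2$ qubits. Synthesize each of them to error $2^{-\lambda}$, using $2^{2\lambda/5}\,\mathsf{poly}(\lambda)$ ordinary gates.

For large $\lambda$, the resulting circuit has size at most $2^\lambda$, so its advantage is at most $2^{-\lambda}$. Up to a global phase, it differs from the original circuit by at most $2^{1-4\lambda'}$ in operator norm. The original advantage is thus at most $2^{-\lambda}+2^{3-4\lambda'}$, which is below $2^{-\lambda'}$ for large $\lambda$. ∎
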